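# A Short Proof of the Regret Bound for Rate-Constrained Remote Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the rate-constrained contextual multi-armed bandit (RC-CMAB) problem of Pase, Gündüz and Zorzi, in which a decision-maker chooses among $K$ arms for $N$ parallel agents facing $S$ possible contexts. Their main theorem bounds the Bayesian regret of Thompson Sampling (TS) over $T$ pulls. We give a short, self-contained proof that estimates the expected logarithm of one product in two ways. It needs no confidence intervals, pull counts or information measures, and it yields the stronger bound $N+\sqrt{8SKT\log K}$ for every prior. For completeness, we also prove directly that the entropy of the optimal arm separates the rate regions of linear and sub-linear regret.

## I. Introduction

In many learning systems at the network edge, decisions are computed in one place and executed in another. A server may direct a large number of devices at once, over a link of limited capacity, and revise its policy only after all of them have reported back. It is then natural to ask how much is lost by acting in parallel, and how many bits the link must carry.

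Pase, Gündüz and Zorzi [1], [2] studied these questions for contextual multi-armed bandits (CMABs). Their Theorem IV.1 in [1] states that, when the link can carry the TS policy, the Bayesian regret is at most $2SKN+4\sqrt{(2+6\log T)SKNT}$, and is asymptotically $\mathcal O(\sqrt{KST\log T})$. Two accompanying lemmas identify the rate needed for sub-linear regret.

This paper gives a simpler proof of that theorem. We assign to each map from contexts to arms a score, defined as a product over past observations. The map drawn by TS and the optimal map have the same expected log-score. The inequality $1+x\le e^x$, with Jensen's inequality, bounds the first from above, and $\log(1+x)\ge x-x^2/2$ bounds the second from below. Comparing the two bounds controls the regret of each individual pull, so parallelism requires no separate analysis.

## II. Related Work

The proof in [1] adapts the confidence-bound method of Russo and Van Roy [3], whose textbook form is in [4, Ch. 36]. That method needs concentration at random sample sizes, control of the event that an interval fails, and a sum of interval widths over pull counts. With parallel agents the counts are also out of date, which [1] handles separately in the finite-time and asymptotic regimes. From [3] we keep only the probability-matching identity.

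The other standard route is the information ratio [5]. It pays for the regret of a pull with the information gained from that pull, using Pinsker's inequality, the Cauchy–Schwarz inequality and the chain rule. Applied directly to one agent per round, it loses a factor $\sqrt N$, and so does not give an asymptotic bound whose constant is free of $N$.

The closest work is that of Qin and Russo [6], who prove per-period regret bounds for TS, allowing delayed feedback. Analyzing TS through inverse propensities is their idea, as is the use of the fact that the inverse propensity of the optimal arm has mean at most $K$. Their model has a Gaussian prior and Gaussian noise, and their proof tracks posterior covariance matrices. A per-period bound of the same shape as ours appears in [7], for a variant of TS, again in a Gaussian model.

Our score comes from off-policy learning. Up to sign and normalization, its logarithm is the logarithmic smoothing estimator of Sakhi, Aouali, Alquier and Chopin [8], extended to adaptively collected data in [9]. Our two one-sided estimates are in-expectation counterparts of theirs. Importance-weighted scoring of maps from contexts to arms goes back at least to [10].

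What we add is the application of probability matching to this score, which removes the need for either confidence intervals or an explicit posterior. We are not aware of an earlier use of this combination. The arguments for the two rate lemmas are classical source coding [11] and forced sampling [12], and we claim no novelty for them.

## III. Problem Formulation

### A. The Contextual Multi-Armed Bandit (CMAB) Problem

Let $\mathcal S$ be a set of $S$ contexts and $\mathcal A=\{1,\dots,K\}$ the set of arms. An instance $\theta$, drawn from an arbitrary prior, assigns to each pair $(s,a)$ a reward distribution on $[0,1]$ with mean $\mu(s,a)$. Each pull returns a fresh sample from the corresponding distribution. Contexts are i.i.d. and independent of $\theta$, with law $P_S$ satisfying $P_S(s)>0$ for all $s$. The exponential-family assumption of [1] is not needed. Logarithms are natural, while rates and entropies are in bits.

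A *rule* is a map $d:\mathcal S\to\mathcal A$. There are $K^S$ rules, and the value of $d$ is
$$V(d)=\sum_s P_S(s)\,\mu(s,d(s)).$$
The optimal rule is $a^*(s)=\arg\max_a\mu(s,a)$, with ties broken in any fixed measurable way. Both $V$ and $a^*$ are functions of $\theta$.

### B. Rate-Constrained CMAB

In each round $j=1,\dots,J$, the decision-maker sees the contexts of $N$ agents. Using these and all past observations, it sends one of $B$ messages to a controller, which maps the message to $N$ arms. Encoder and decoder may be randomized and may depend on $j$. The decision-maker observes the arms and rewards at the end of the round. The rate of such a scheme is $\frac1N\log_2B$.

As in [1], we list the pulls in order as *virtual rounds* $t=1,\dots,T$, with data $(s_t,a_t,r_t)$, so that $J$ rounds correspond to $T=NJ$. The Bayesian system regret is
$$\mathrm{BR}(T)=\mathbb E\sum_{t=1}^T\big[\mu(s_t,a^*(s_t))-\mu(s_t,a_t)\big].$$
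We write $\mathrm{BR}_\theta(T)$ for the same expectation given $\theta$.

## IV. Theoretical Limits

We first consider TS when the channel delivers the intended arms, and then turn to the rate constraint.

### A. The TS Strategy

Let $\mathcal H_m$ denote the data of the first $m$ virtual rounds. The number of rewards available in virtual round $t$ is
$$m(t)=N\lfloor (t-1)/N\rfloor\ \ge\ t-N .$$
Using fresh randomness, TS draws a rule $d_t$ from the posterior law of $a^*$ given $\mathcal H_{m(t)}$, and plays $a_t=d_t(s_t)$. Its policy is therefore
$$\pi_t(a|s)=\mathbb P\big(a^*(s)=a\mid\mathcal H_{m(t)}\big).\tag{1}$$
The following properties restate this definition.

* **(P1)** The pairs $(\mathcal H_{m(t)},d_t)$ and $(\mathcal H_{m(t)},a^*)$ have the same law.
* **(P2)** Given $\theta$ and $\mathcal H_{t-1}$, the pair $(s_t,a_t)$ has law $P_S(s)\pi_t(a|s)$. Given this pair as well, $r_t$ has mean $\mu(s_t,a_t)$.

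Since $s_t$ is independent of $(\theta,d_t)$, the expected regret of virtual round $t$ is $\mathbb E[V(a^*)-V(d_t)]$.

**Remark.** In [1], a separate sampler is run for each context. When the prior is independent across contexts, this is the algorithm above. For any other prior, the expected regret of the separate samplers depends only on the per-context marginals, so the prior can be replaced by their product. The theorem below thus covers that implementation in all cases.

### B. Regret Bounds

**Theorem IV.1 (TS Bayesian System Regret).** *For every prior, TS satisfies*
$$\mathbb E[V(a^*)-V(d_t)]\le\sqrt{\frac{2SK\log K}{m(t)}}\qquad\text{for all }t>N,\tag{2}$$
*and*
$$\mathrm{BR}(T)\le N+\sqrt{8SKT\log K}\qquad\text{for all }T\ge1.\tag{3}$$
*In particular, both assertions of [1, Theorem IV.1] hold:*
$$\mathrm{BR}(T)\le 2SKN+4\sqrt{(2+6\log T)SKNT}\qquad\text{for all }T\ge1,\tag{4}$$
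$$\mathrm{BR}(T)\le4\sqrt{KST\log T}\qquad\text{for all }T\ge\max\{K,N^2\}.\tag{5}$$

*Proof.* The proof is in Appendix A. ∎

**Observation.** In (3), parallelism costs only the additive term $N$. A term of this order is unavoidable: if one uniformly random arm pays $1$ and the others pay $0$, every algorithm has expected regret $N(1-1/K)$ in the first round.

### C. Achievable Rate

For a rule $d$, let $h(d)$ be the entropy of $d(s)$ when $s\sim P_S$. The threshold found in [1] is $H(A^*)=h(a^*)$, which depends on the instance. The next two lemmas give its converse and achievability parts with explicit quantifiers. They are not used in the proof of Theorem IV.1.

**Lemma IV.2.** *Suppose that $\theta$ has a unique optimal arm in each context and that $0\le R<H(A^*)$. There is $c=c(\theta,R)>0$ such that every scheme of rate at most $R$ has $\mathrm{BR}_\theta(NJ)\ge cNJ$ for all $N$ and $J$. Hence the Bayesian regret is linear whenever such instances have positive prior probability.*

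*Proof.* The proof is in Appendix B. ∎

Some condition on ties is necessary here. If all arms have the same mean, rate zero gives zero regret however $a^*$ is chosen.

**Lemma IV.3.** *Suppose that $R>H(A^*)$ almost surely. There are $\gamma>0$ and a sequence $\delta_J\to0$, both independent of $N$, such that for every sufficiently large $N$ some scheme of rate at most $R$ satisfies*
$$\frac{\mathrm{BR}(NJ)}{NJ}\le\delta_J+e^{-\gamma N}\qquad\text{for all }J.\tag{6}$$
*In particular, $\lim_{N\to\infty}\limsup_{J\to\infty}\mathrm{BR}(NJ)/J=0$. The scheme does not depend on the prior, so the conclusion also holds for each fixed instance with $H(A^*)<R$.*

*Proof.* The proof is in Appendix B. ∎

**Observation.** The limit $N\to\infty$, also taken in [1], cannot be dropped. Suppose that optimal arms are unique and $2^R<|a^*(\mathcal S)|$. For each realization of the decoder's randomness, some vector of optimal arms lies outside its range. That vector is needed with probability at least $(\min_sP_S(s))^N$, so the regret is linear in $J$ for each fixed $N$.

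## V. Conclusion

We have derived the finite-time and asymptotic regret bounds of [1] from a single per-pull estimate, obtained by applying probability matching to the logarithm of a product. The argument holds for any prior on rewards in $[0,1]$. It also removes the factor $\sqrt N$, replaces $\log T$ by $\log K$, and reduces the additive term from $2SKN$ to $N$. A natural next question is whether the same score can control the regret of the compressed TS policies proposed in [1].

## Appendix

### A. Regret Analysis

Here we establish Theorem IV.1. The regret is zero if $K=1$, so let $K\ge2$. Fix $t>N$ and $\eta>0$, and put $m=m(t)$. For each rule $d$, define
$$X_i(d)=\frac{r_i\,\mathbf 1\{a_i=d(s_i)\}}{\pi_i(a_i|s_i)},\qquad W(d)=\prod_{i=1}^m\big(1+\eta X_i(d)\big).$$
The denominator is the probability of the arm actually drawn, so it is almost surely positive. The function $W(\cdot)$ is determined by $\mathcal H_m$, so (P1) gives
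$$\mathbb E\log W(a^*)=\mathbb E\log W(d_t).\tag{7}$$
Moreover, (P2) gives
$$\mathbb E[X_i(d)\mid\theta,\mathcal H_{i-1}]=\sum_sP_S(s)\,\mu(s,d(s))\,\mathbf 1\{\pi_i(d(s)|s)>0\}\le V(d).\tag{8}$$

*The sampled rule.* For fixed $d$, let $Z(d)=W(d)e^{-\eta mV(d)}$. This is the product of the positive factors $(1+\eta X_i(d))e^{-\eta V(d)}$. By (8) and $1+x\le e^x$, the $i$-th factor has mean at most $1$ given $(\theta,\mathcal H_{i-1})$. Hence $\mathbb EZ(d)\le1$. Since $Z(d_t)\le\sum_dZ(d)$, Jensen's inequality gives $\mathbb E\log Z(d_t)\le\log K^S$, that is,
$$\mathbb E\log W(d_t)\le\eta m\,\mathbb EV(d_t)+S\log K.\tag{9}$$

*The optimal rule.* By (1), $\pi_i(a^*(s)|s)>0$ almost surely. As $a^*$ is a function of $\theta$, we may take $d=a^*$ in (8), and equality then holds. Thus $\mathbb EX_i(a^*)=\mathbb EV(a^*)$. Using (P2) and $r_i\le1$, and then (1),
$$\mathbb E\big[X_i(a^*)^2\big]\le\sum_sP_S(s)\,\mathbb E\frac1{\pi_i(a^*(s)|s)}=\sum_sP_S(s)\,\mathbb E\sum_{a:\,\pi_i(a|s)>0}\frac{\pi_i(a|s)}{\pi_i(a|s)}\le K.$$
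Since $\log(1+x)\ge x-x^2/2$ for $x\ge0$, it follows that
$$\mathbb E\log W(a^*)\ge\eta m\,\mathbb EV(a^*)-\frac{\eta^2mK}2.\tag{10}$$

Combining (7), (9) and (10),
$$\mathbb E[V(a^*)-V(d_t)]\le\frac{S\log K}{\eta m}+\frac{\eta K}2.$$
The choice $\eta=\sqrt{2S\log K/(mK)}$ proves (2).

#### 1) Finite-Time Bound

Each of the first $N$ pulls costs at most $1$. For the others, (2) and $m(t)\ge t-N$ give
$$\mathrm{BR}(T)\le N+\sqrt{2SK\log K}\,\sum_{k=1}^{T}k^{-1/2}\le N+\sqrt{8SKT\log K},$$
which is (3). If $T\ge K$, then $\log K\le\log T$, and (3) implies (4) term by term. If $T<K$, then (4) follows from $\mathrm{BR}(T)\le T\le2SKN$.

#### 2) Asymptotic Bound

If $T\ge\max\{K,N^2\}$, then $\log K\le\log T$ and $N\le\sqrt T\le\sqrt{KST\log T}$. Since $1+\sqrt8<4$, (3) implies (5). ∎

### B. Achievable Rate

In this section, $\mathbf s=(s_1,\dots,s_N)$ and $\mathbf a=(a_1,\dots,a_N)$ are the contexts and arms of a single round, and $d(\mathbf s)=(d(s_1),\dots,d(s_N))$.

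**Proof of Lemma IV.2.** Fix $\theta$ and a round. Let $Q_n$ be the conditional law of $a_n$ given $s_n$, and let $\bar Q=\frac1N\sum_nQ_n$. For a policy $Q$, write $I(Q)$ for the mutual information of the joint law $P_S(s)Q(a|s)$. Then
$$NR\ge I(\mathbf s;\mathbf a)\ge\sum_nI(Q_n)\ge N\,I(\bar Q).$$
The three steps use data processing through the message, independence of the contexts, and convexity of $I(Q)$ in $Q$ [11, Ch. 2].

The expected regret of the round is $N\Delta(\bar Q)$, where
$$\Delta(Q)=\sum_{s,a}P_S(s)Q(a|s)\big[\mu(s,a^*(s))-\mu(s,a)\big].$$
The function $\Delta$ is continuous and nonnegative. It vanishes only at the deterministic policy $a^*$, whose mutual information is $H(A^*)>R$. Its minimum $c$ on the compact set $\{Q:I(Q)\le R\}$ is therefore positive. Summing over rounds gives the first claim, and averaging over $\theta$ gives the second. ∎

**Proof of Lemma IV.3.** *Codebook.* There are finitely many rules, so we can choose $R'<R$ such that $h(d)<R$ implies $h(d)<R'$. For each such $d$, let $P_d$ be the law of $d(s)$, and set
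$$\mathcal C_d=\Big\{\mathbf a:\ \prod_nP_d(a_n)\ge2^{-NR'}\Big\},\qquad\text{so that }|\mathcal C_d|\le2^{NR'}.$$
Hoeffding's inequality says that the average of $N$ i.i.d. variables in $[0,b]$ exceeds its mean by $u>0$ with probability at most $e^{-2Nu^2/b^2}$. The variables $-\log_2P_d(d(s_n))$ are i.i.d. and bounded, with mean $h(d)<R'$. Hence there is $\gamma>0$ such that, for all these rules,
$$\mathbb P\big(d(\mathbf s)\notin\mathcal C_d\big)\le e^{-\gamma N}.$$
Let $\mathcal C$ be the union of these sets and the $K$ constant vectors. For large $N$, we have $|\mathcal C|\le K^S2^{NR'}+K\le2^{NR}$. Each message names an element of $\mathcal C$, which the controller plays.

*Encoder.* In round $j=k^2$, send the constant vector with arm $1+(k\bmod K)$. Let $\hat\mu_j(s,a)$ be the average reward obtained by the first agent from $(s,a)$ in the square rounds before $j$, or $0$ if there is no such reward. In every other round, send an $\mathbf a\in\mathcal C$ that maximizes $\sum_n\hat\mu_j(s_n,a_n)$.

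*Regret.* Put $\epsilon_j=\max_{s,a}|\hat\mu_j(s,a)-\mu(s,a)|$, whose law does not depend on $N$. Almost surely, the first agent samples every pair $(s,a)$ in infinitely many square rounds. The strong law of large numbers and bounded convergence then give $\mathbb E\epsilon_j\to0$.

Every round costs at most $N$. A non-square round costs at most $2N\epsilon_j$ when $a^*(\mathbf s)\in\mathcal C$. This event fails with probability at most $e^{-\gamma N}$, because $h(a^*)<R$ and $\mathbf s$ is independent of $\theta$. Therefore (6) holds with
$$\delta_J=\frac1{\sqrt J}+\frac2J\sum_{j=1}^J\mathbb E\epsilon_j\ \longrightarrow\ 0.\qquad∎$$
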